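\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.23in]{geometry}

\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of Hlad\'{\i}k's characterization of\\
AE solvability of interval linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider interval linear systems of equations and inequalities in which no
existentially quantified interval multiplies a free variable. Hlad\'{\i}k showed
that such a system with $m$ equations is AE solvable exactly when $2^m$ explicit
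real linear systems are solvable. We give a short, self-contained proof. Each
implication takes one substitution and one elementary lemma on convex sets. No
dual system is formed, and the general characterization of weak solvability is
not needed. The same argument gives Hlad\'{\i}k's sufficient condition for an
arbitrary assignment of the two quantifiers to the coefficients.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

When the data of a linear system are known only up to intervals, one wants to
know whether the system is solvable whatever the true values are. Finite criteria
for this property, called strong solvability, were found by Rohn
\cite{Roh1981,Roh2003} for equations, by Rohn \& Kreslov\'a \cite{RohKre1994} for
inequalities, and by Hlad\'{\i}k \cite{Hla2013} for mixed systems; see also
\cite[Chapter~2]{Fie2006}.

In the forall--exists model \cite{Sha2002}, some coefficients may be adjusted
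after the others are revealed. Hlad\'{\i}k \cite{Hla2015} characterized
solvability in this model when the coefficients of the free variables are not
adjustable. His theorem contains all the criteria above. Its proof applies the
weak solvability theorem of \cite{Hla2013}, dualizes by the Farkas lemma, applies
the weak solvability theorem to the dual system, and dualizes back.

Later, Hlad\'{\i}k \cite{Hla2017} studied transformations of interval systems,
including AE systems, and used them to simplify proofs of some characterization
theorems. We have not had access to the full text of that paper, so our
comparisons are with the proofs in \cite{Hla2015} and \cite{Roh2003}.

\paragraph*{Notation.}
Inequalities between matrices are entrywise, $I$ is the identity matrix, and
$\diag(s)$ is the diagonal matrix with diagonal $s$. A polyhedron is the solution
set of finitely many non-strict linear inequalities. An interval matrix (or
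vector) $\iv{M}=\{M;\ \ul{M}\leq M\leq\ol{M}\}$ has midpoint
$M_c=\frac12(\ol{M}+\ul{M})$ and radius $M_\Delta=\frac12(\ol{M}-\ul{M})$. If it
has $m$ rows and $s\in\{\pm1\}^m$, we put
$$
M_s:=M_c+\diag(s)M_\Delta\in\iv{M}.
$$
The $i$th row of $M_s$ is that of $\ol{M}$ if $s_i=1$ and that of $\ul{M}$ if
$s_i=-1$. Hence every $M\in\iv{M}$ satisfies
\begin{align}\label{eqSign}
\diag(s)(M-M_s)\leq0,\qquad \diag(s)(M_{-s}-M)\leq0.
\end{align}
Dimensions may be zero; the set $\{\pm1\}^0$ consists of the empty vector.

\paragraph*{Solvability concepts.}
We study a system of $m$ equations and $m'$ inequalities
\begin{align}\label{eqSys}
Ax+By=a,\quad Cx+Dy\leq b,\quad x\geq0
\end{align}
in the variables $x\in\R^n$ and $y\in\R^{n'}$, whose data range over
$\iv{A},\iv{B},\iv{C},\iv{D},\iv{a},\iv{b}$. Each of these is split into a
universal and an existential part, $\iv{A}=\iv{A}^\forall+\iv{A}^\exists$ and so
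on. A \emph{$\forall$-realization} is a choice of
$A^\forall\in\iv{A}^\forall,\dots,b^\forall\in\iv{b}^\forall$, and an
\emph{$\exists$-realization} is defined likewise. The interval system is
\emph{AE solvable} if every $\forall$-realization admits an $\exists$-realization
for which \eqref{eqSys}, with
$A=A^\forall+A^\exists,\dots,b=b^\forall+b^\exists$, has a solution. A single
pair $(x,y)$ that serves for all $\forall$-realizations is an \emph{AE solution}.

The existential data enter the criterion only through
$$
E(x):=\{e\in\R^m;\ \ul{a}^\exists-\ol{A}^\exists x\leq e\leq
\ol{a}^\exists-\ul{A}^\exists x\},\qquad
f(x):=\ol{b}^\exists-\ul{C}^\exists x.
$$
Note that $e\in E(x)$ is a system of linear inequalities in $(x,e)$. When
$B^\exists_\Delta=0$ and $D^\exists_\Delta=0$, the matrices $\iv{B}^\exists$ and
$\iv{D}^\exists$ are constants. We then count them in the universal parts, so
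that $\iv{B}=\iv{B}^\forall$ and $\iv{D}=\iv{D}^\forall$; this convention is
implicit in \cite{Hla2015}.

\begin{theorem}[{Hlad\'{\i}k \cite[Proposition~8]{Hla2015}}]\label{thmMain}
Let $B^\exists_\Delta=0$ and $D^\exists_\Delta=0$. The interval system
\eqref{eqSys} is AE solvable if and only if the linear system
\begin{subequations}\label{eqTest}
\begin{align}
A^\forall_s x+B^\forall_s y^1-B^\forall_{-s}y^2-a^\forall_{-s}&\in E(x),
\label{eqTestA}\\
\ol{C}^\forall x+\ol{D}^\forall y^1-\ul{D}^\forall y^2-\ul{b}^\forall
&\leq f(x),\quad x\geq0,\label{eqTestB}\\
y^1,y^2&\geq0\label{eqTestC}
\end{align}
\end{subequations}
has a solution for every $s\in\{\pm1\}^m$.
\end{theorem}

Writing out $E(x)$ and $f(x)$ gives system (14) of \cite{Hla2015}, apart from a
misprinted transposition sign there.

\paragraph*{Goal.}
We prove Theorem~\ref{thmMain} from first principles (Section~\ref{sProof}). We
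then obtain the other results of \cite{Hla2015} on AE solvability from the same
argument (Section~\ref{sCons}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{AE solvability}\label{sProof}

\subsection{Two lemmas on convex sets}

The first lemma is a geometric form of Rohn's existence theorem \cite{Roh1991};
see also \cite{Roh2010}. The idea of applying it to the residuals of a fixed
realization is also due to Rohn, who used it for strong solvability of equations
\cite{Fie2006,Roh2003}.

\begin{lemma}\label{lmmOrth}
Let $K\subseteq\R^m$ be convex. If for every $s\in\{\pm1\}^m$ some $r\in K$
satisfies $\diag(s)r\leq0$, then $0\in K$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Given
$s'\in\{\pm1\}^{m-1}$, take points of $K$ for the sign vectors $(s',1)$ and
$(s',-1)$. The segment between them contains a point $(r',0)$, and
$\diag(s')r'\leq0$. So the induction hypothesis applies to the convex set
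$\{r';\ (r',0)\in K\}$.
\end{proof}

The second lemma uses the fact that a coordinate projection of a polyhedron is a
polyhedron. This is Fourier--Motzkin elimination \cite[Section~12.2]{Schr1986}:
to remove a variable $t$, write the inequalities containing it as $g_i\leq t$ or
$t\leq h_j$, and replace them by all the inequalities $g_i\leq h_j$.

\begin{lemma}\label{lmmSplit}
Let $P$ be a polyhedron of points
$(x,y^1,y^2)\in\R^n\times\R^{n'}\times\R^{n'}$. Suppose that for every
$\Lambda=\diag(\lambda)$ with $\lambda\in[0,1]^{n'}$, it contains a point of the
form $(x,\Lambda y,(\Lambda-I)y)$. Then it contains a point with $y^1,y^2\geq0$.
\end{lemma}

\begin{proof}
We have to show that the origin lies in
$$
G:=\{(u,v);\ u\leq y^1,\ v\leq y^2\text{ for some }(x,y^1,y^2)\in P\}.
$$
This is a projection of a polyhedron, so it is described by linear inequalities.
Let $p^Tu+q^Tv\leq\gamma$ be any of them. Since $G$ is nonempty and closed under
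decreasing coordinates, $p,q\geq0$. Choose $\lambda_j\in[0,1]$ with
$\lambda_j(p_j+q_j)=q_j$ for each $j$. By assumption,
$(\Lambda y,(\Lambda-I)y)\in G$ for some $y$, whence
$$
\gamma\geq\sum_j\big(\lambda_j(p_j+q_j)-q_j\big)y_j=0.
$$
Thus the origin satisfies every inequality describing $G$.
\end{proof}

\subsection{Proof of the characterization}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
For $x\geq0$, the values of $a^\exists-A^\exists x$ form exactly the box $E(x)$,
because each entry sweeps the interval between the stated bounds and different
entries depend on different parameters. The greatest value of
$b^\exists-C^\exists x$ is $f(x)$. So AE solvability means that
\begin{align}\label{eqReal}
A^\forall x+B^\forall y-a^\forall\in E(x),\quad
C^\forall x+D^\forall y-b^\forall\leq f(x),\quad x\geq0
\end{align}
has a solution for every $\forall$-realization.

``Only if.'' Fix $s$, and let $P$ be the polyhedron
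\eqref{eqTestA}--\eqref{eqTestB}. For $\Lambda$ as in Lemma~\ref{lmmSplit}, the
substitution $y^1=\Lambda y$, $y^2=(\Lambda-I)y$ turns these constraints into
\eqref{eqReal} with
\begin{align*}
A^\forall&=A^\forall_s,&
B^\forall&=B^\forall_s\Lambda+B^\forall_{-s}(I-\Lambda),&
a^\forall&=a^\forall_{-s},\\
C^\forall&=\ol{C}^\forall,&
D^\forall&=\ol{D}^\forall\Lambda+\ul{D}^\forall(I-\Lambda),&
b^\forall&=\ul{b}^\forall.
\end{align*}
Each entry is a convex combination of the endpoints of its interval, so this is a
$\forall$-realization and a solution $(x,y)$ exists. By Lemma~\ref{lmmSplit},
some point of $P$ satisfies \eqref{eqTestC}.

``If.'' Fix a $\forall$-realization. The set of residuals
$$
K:=\{A^\forall x+B^\forall y-a^\forall-e;\ \ e\in E(x),\
C^\forall x+D^\forall y-b^\forall\leq f(x),\ x\geq0\}
$$
is convex, being an affine image of a polyhedron in $(x,y,e)$. Given $s$, take a
solution of \eqref{eqTest}, put $y:=y^1-y^2$, and let $e$ be the left-hand side
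of \eqref{eqTestA}. As $x,y^1,y^2\geq0$, we have
\begin{align}\label{eqIneq}
C^\forall x+D^\forall y-b^\forall\leq
\ol{C}^\forall x+\ol{D}^\forall y^1-\ul{D}^\forall y^2-\ul{b}^\forall\leq f(x).
\end{align}
Hence $K$ contains the residual
$$
r=(A^\forall-A^\forall_s)x+(B^\forall-B^\forall_s)y^1
+(B^\forall_{-s}-B^\forall)y^2+(a^\forall_{-s}-a^\forall),
$$
and \eqref{eqSign}, applied to each term, gives $\diag(s)r\leq0$. By
Lemma~\ref{lmmOrth}, $0\in K$, that is, \eqref{eqReal} has a solution.
\end{proof}

The ``if'' part uses convexity alone. All that remains of duality is the single
inequality $p^Tu+q^Tv\leq\gamma$ in Lemma~\ref{lmmSplit}, whose coefficients
never have to be related to the interval data. It is obtained as in the classical
derivation of the Farkas lemma by elimination \cite{Schr1986}; Voorneveld
\cite{Voo2024} likewise applies elimination directly to prove the minimax
theorem. The choice of $\lambda$ plays the role that the Oettli--Prager theorem
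\cite{OetPra1964} has in Rohn's proof for equations. When \eqref{eqTest} fails,
this choice points to a bad realization.

\begin{example}
Consider $B^\forall y=1$ with $B^\forall\in[-1,1]$. For $s=-1$, condition
\eqref{eqTestA} reads $-y^1-y^2=1$, which has no nonnegative solution. The set
$G$ is the half-plane $u+v\leq-1$, so $p=q=1$ and $\lambda=\frac12$. This gives
$B^\forall=0$, the only unsolvable realization. In particular, it would not be
enough to take $\lambda\in\{0,1\}^{n'}$ in Lemma~\ref{lmmSplit}.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Consequences of the proof}\label{sCons}

\subsection{A sufficient condition for the general case}

Now let $\iv{B}^\exists$ and $\iv{D}^\exists$ be arbitrary. In \cite{Hla2015},
this case takes a second chain of dual systems. Here it needs only a change of
$E$ and $f$. For $z\in\{\pm1\}^{n'}$, let $E_z(x,y)$ be the set of all $e$ with
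$$
\ul{a}^\exists-\ol{A}^\exists x-\big(B^\exists_c+B^\exists_\Delta\diag(z)\big)y
\leq e\leq
\ol{a}^\exists-\ul{A}^\exists x-\big(B^\exists_c-B^\exists_\Delta\diag(z)\big)y,
$$
and put $f_z(x,y):=\ol{b}^\exists-\ul{C}^\exists x
-\big(D^\exists_c-D^\exists_\Delta\diag(z)\big)y$.

\begin{proposition}[{\cite[Proposition~9]{Hla2015}}]
Suppose there is $z\in\{\pm1\}^{n'}$ such that \eqref{eqTest}, with
$E_z(x,y^1-y^2)$ and $f_z(x,y^1-y^2)$ in place of $E(x)$ and $f(x)$, has a
solution for every $s\in\{\pm1\}^m$. Then the interval system \eqref{eqSys} is
AE solvable.
\end{proposition}

\begin{proof}
After the replacement, the constraints defining $K$ are still linear in
$(x,y,e)$. So for every $\forall$-realization, the ``if'' part above gives a
solution of \eqref{eqReal} with $E_z(x,y)$ and $f_z(x,y)$ on the right. Both
bounds of $E_z(x,y)$ are values of $a^\exists-A^\exists x-B^\exists y$, and
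hence, row by row, so is every vector between them. Also, $f_z(x,y)$ is a value
of $b^\exists-C^\exists x-D^\exists y$. Thus $(x,y)$ solves \eqref{eqSys} for a
suitable $\exists$-realization.
\end{proof}

\subsection{Location of solutions}

The next statement is known for strong solvability of equations
\cite{Fie2006,Roh2003}.

\begin{corollary}\label{corHull}
Let $B^\exists_\Delta=0$ and $D^\exists_\Delta=0$. For every $s\in\{\pm1\}^m$,
let $(x_s,y^1_s,y^2_s)$ solve \eqref{eqTest}, and let $H$ be the convex hull of
the points $(x_s,y^1_s-y^2_s)$. Then every $\forall$-realization admits an
$\exists$-realization for which \eqref{eqSys} has a solution in $H$.
\end{corollary}

\begin{proof}
Add the condition $(x,y)\in H$ to the definition of $K$. The set stays convex and
still contains the residuals used in the ``if'' part.
\end{proof}

\begin{corollary}[{\cite[Proposition~7]{Hla2015}}]
Suppose that \eqref{eqSys} has no equations and $D^\exists_\Delta=0$. Then AE
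solvability is equivalent to the existence of an AE solution.
\end{corollary}

\begin{proof}
If the system is AE solvable, apply Theorem~\ref{thmMain} and
Corollary~\ref{corHull} with $m=0$. The set $H$ is a single point, which is
therefore an AE solution. The converse holds by definition.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

We proved Hlad\'{\i}k's characterization of AE solvability, under its original
assumption $B^\exists_\Delta=0$, $D^\exists_\Delta=0$, from two facts that do not
mention interval matrices. Lemma~\ref{lmmOrth} accounts for the $2^m$ sign
vectors, and Lemma~\ref{lmmSplit} for the splitting of the free variables.
Without the assumption, the set of solutions attainable for a fixed
$\forall$-realization need not be convex, and we recover only the known
sufficient condition.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
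\begin{thebibliography}{10}

\bibitem{Fie2006}
M.~Fiedler, J.~Nedoma, J.~Ram\'{\i}k, J.~Rohn, and K.~Zimmermann.
\newblock \emph{Linear Optimization Problems with Inexact Data}.
\newblock Springer, New York, 2006.

\bibitem{Hla2013}
M.~Hlad\'{\i}k.
\newblock Weak and strong solvability of interval linear systems of equations and
inequalities.
\newblock \emph{Linear Algebra Appl.}, 438(11):4156--4165, 2013.

\bibitem{Hla2015}
M.~Hlad\'{\i}k.
\newblock AE solutions and AE solvability to general interval linear systems.
\newblock \emph{Linear Algebra Appl.}, 465:221--238, 2015.
\newblock Statement and formula numbers refer to arXiv:1405.7675.

\bibitem{Hla2017}
M.~Hlad\'{\i}k.
\newblock Transformations of interval linear systems of equations and
inequalities.
\newblock \emph{Linear Multilinear Algebra}, 65(2):211--223, 2017.

\bibitem{OetPra1964}
W.~Oettli and W.~Prager.
\newblock Compatibility of approximate solution of linear equations with given
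error bounds for coefficients and right-hand sides.
\newblock \emph{Numer. Math.}, 6:405--409, 1964.

\bibitem{Roh1981}
J.~Rohn.
\newblock Strong solvability of interval linear programming problems.
\newblock \emph{Computing}, 26:79--82, 1981.

\bibitem{Roh1991}
J.~Rohn.
\newblock An existence theorem for systems of linear equations.
\newblock \emph{Linear Multilinear Algebra}, 29:141--144, 1991.

\bibitem{Roh2003}
J.~Rohn.
\newblock Solvability of systems of linear interval equations.
\newblock \emph{SIAM J. Matrix Anal. Appl.}, 25(1):237--245, 2003.

\bibitem{Roh2010}
J.~Rohn.
\newblock A residual existence theorem for linear equations.
\newblock \emph{Optim. Lett.}, 4(2):287--292, 2010.

\bibitem{RohKre1994}
J.~Rohn and J.~Kreslov\'a.
\newblock Linear interval inequalities.
\newblock \emph{Linear Multilinear Algebra}, 38:79--82, 1994.

\bibitem{Schr1986}
A.~Schrijver.
\newblock \emph{Theory of Linear and Integer Programming}.
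\newblock Wiley, Chichester, 1986.

\bibitem{Sha2002}
S.~P. Shary.
\newblock A new technique in systems analysis under interval uncertainty and
ambiguity.
\newblock \emph{Reliab. Comput.}, 8(5):321--418, 2002.

\bibitem{Voo2024}
M.~Voorneveld.
\newblock Von Neumann's minimax theorem through Fourier--Motzkin elimination.
\newblock arXiv:2408.11504, 2024.

\end{thebibliography}

\end{document}
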